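\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Cp}{C^{\mathrm{prop}}}

\title{The Advantage of Adversarial Training over Maximum Likelihood:\\ Tight Bounds on Compounding Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training is often proposed as a remedy for the compounding errors of maximum likelihood in imitation learning and sequence generation. When the model class does not contain the expert, maximum likelihood can amplify the best achievable squared Hellinger error by the horizon $H$. We determine how much of this loss can be avoided when an arbitrary model class is used as a black box that can be trained. The answer depends on the \emph{order} $k$ of the training objectives, the number of time steps that one term may couple. With $k=1$, which includes every per-step discriminator, the optimal amplification is $\Theta(H)$, so no efficient scheme improves on maximum likelihood. With $2\le k\le\sqrt H$ it is $\Theta(\sqrt H/k)$, attained by a discriminator that uses the generator's density. If the output must belong to the class, it is $\Theta(H/k^2)$. The lower bounds are unconditional and allow exponentially many adaptive training runs, each solved exactly. For log-linear policies no black box is needed: we obtain a polynomial-time proper learner with amplification $O(\sqrt H)$ for every number of actions, which was previously known for two.
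\end{abstract}

\section{Introduction}

Finn, Christiano, Abbeel and Levine~\cite{fcal} showed that a generative adversarial network (GAN)~\cite{gan} whose discriminator is given the generator's density is an algorithm for maximum entropy inverse reinforcement learning (MaxEnt IRL)~\cite{ziebart,gcl}. Their construction raises a question, since a generator with a known density can also be trained by maximum likelihood. What is gained by training it adversarially? They argued informally that the gain appears when the generator has too little capacity, because maximum likelihood then makes errors that compound over time.

Rohatgi et al.~\cite{rohatgi} made this effect precise. Suppose that the best model in a class is at squared Hellinger distance $\opt$ from the data. On sequences of length $H$, maximum likelihood can return a model at distance $\Omega(H)\cdot\opt$, whereas an intractable minimax estimator achieves $O(1)\cdot\opt$. Between these extremes much less is known. For binary log-linear models, Jiang et al.~\cite{jiang} recently showed that the best factor for an efficient \emph{proper} learner, one that returns a member of the class, is $\sqrt H$. For general classes we know of no bound sublinear in $H$ short of optimizing a test of the entire trajectory. For learners with unrestricted output, the best lower bound we know of is subpolynomial in $H$~\cite{rohatgi}.

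We close this gap in the model in which large classes are normally used: the learner chooses an objective, trains the class on it, inspects the result, and repeats. Call an objective \emph{of order $k$} if each of its terms involves at most $k$ time steps. For policies with bounded logits, the optimal amplification is as follows.

\begin{center}
\begin{tabular}{lcc}
\toprule
Order of the objectives & Unrestricted output & Output in the class\\
\midrule
$k=1$ & $\Theta(H)$ & $\Theta(H)$\\
$2\le k\le\sqrt H$ & $\Theta(\sqrt H/k)$ & $\Theta(H/k^2)$\\
\bottomrule
\end{tabular}
\end{center}

Adversarial training is therefore no remedy by itself. Per-step discriminators, with any amount of reweighting, boosting or ensembling, are in the worst case no better than behavioral cloning. A discriminator that couples \emph{pairs} of steps reduces $H$ to $\sqrt H$. Further progress is slow, and order $\sqrt H$ is both necessary and sufficient to remove the dependence on the horizon.

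The pairwise discriminator has a closed form for log-linear policies. This gives a polynomial-time proper learner with amplification $O(\sqrt H)$ for any vocabulary and any unknown dynamics.

\section{Background}

This section defines the problem, states the main theorem, and records two facts about Hellinger distance. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Running times count real arithmetic, $\exp$, $\log$, and evaluations of policies or features at unit cost.

\subsection{Imitation Learning and Sequence Generation}

A trajectory is $\tau=(x_1,u_1,\dots,x_H,u_H)$. States lie in a countable set and actions in a finite set $\cU$. A policy $\pi$ maps each history $s_t=(x_1,u_1,\dots,x_t)$ to a distribution $\pi(\cdot|s_t)$ on $\cU$. Together with the unknown dynamics it induces a law $P_\pi$ on trajectories. Autoregressive generation is the case in which $x_1$ is a prompt and the actions are tokens.

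The learner sees independent demonstrations from the law $P$ of an arbitrary expert policy. It competes with a class $\Pi$ of \emph{$B$-bounded} policies, meaning that $\pi(u|s)\le e^{2B}\pi(u'|s)$ for all $s,u,u'$. Here $B\ge1$, and $\Pi$ is finite until Section~\ref{sec:linear}.

\subsection{Compounding Error}

Let $\hel^2(P,P')=\sum_\tau(\sqrt{P(\tau)}-\sqrt{P'(\tau)})^2$ and $\opt=\min_{\pi\in\Pi}\hel^2(P,P_\pi)$. A learner has \emph{amplification} $C$ if, given $\varepsilon,\delta\in(0,1)$, with probability $1-\delta$ it returns a policy $\hat\pi$ with
\[
\hel^2(P,P_{\hat\pi})\le C\cdot\opt+\varepsilon .
\]
This is the criterion of~\cite{rohatgi}. The distance $\hel$ bounds the difference in expected return for every trajectory reward in $[0,1]$; see~\cite{fbm} for sharper relations.

\subsection{The Order of a Training Objective}

An \emph{objective of order $k$} is a finite sum
\[
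\cL(\pi)=\sum_i\ell_i\big(\pi(\cdot|s_{i,1}),\dots,\pi(\cdot|s_{i,k})\big).
\]
The $\ell_i$ are arbitrary real functions. The histories in one term share their initial state; for example, they may be prefixes of one real or generated trajectory.

A \emph{learner of order $k$} adaptively submits such objectives, written as programs, to a training oracle. The oracle returns an exact minimizer in $\Pi$, breaking ties by a fixed ordering. The learner may evaluate the returned policies anywhere and combine them in any way. It knows $H$, $B$ and an upper bound on $|\Pi|$, and has no other access to $\Pi$.

Order one covers weighted and robust variants of behavioral cloning, distillation, and policy-gradient surrogates. It covers per-step discriminators in the style of~\cite{gail,airl} that are parametrized by a member of $\Pi$. It also covers the linearization of any trajectory-level objective in the action probabilities.

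\begin{theorem}\label{thm:main}
Let $1\le k\le\sqrt H$. Put $C_1=H$, put $C_k=\sqrt H/k$ for $k\ge2$, and put $\Cp_k=H/k^2$.
\begin{enumerate}
\item[(a)] There is a learner of order $k$ with amplification $O(BC_k)$, and a proper one with amplification $O(B^2\Cp_k)$. Their running times, numbers of demonstrations and numbers of oracle calls are polynomial in $H$, $B$, $|\cU|$, $\log|\Pi|$, $1/\varepsilon$ and $\log(1/\delta)$.
\item[(b)] Suppose $C_k\ge1000$ and $T\ge2$. There is an $N$ with $\log N\le(3H)^{O(k)}\log T$ for which the following holds. Take any learner of order $k$ with at most $T$ demonstrations, at most $T$ oracle calls, known dynamics and unlimited computation. There are an expert and a class of at most $N+1$ policies, with two actions and $B=1$, such that
\[
\opt\le 7/C_k\qquad\text{and}\qquad\Pr\big[\hel^2(P,P_{\hat\pi})\ge1/200\big]\ge0.9 .
\]
For proper learners the same statement holds with $\Cp_k$ in place of $C_k$.
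\end{enumerate}
\end{theorem}

Thus for fixed $H$ and $k$, improving on (a) by more than a constant factor takes $|\Pi|^{\Omega(1)}$ demonstrations or calls, whereas (a) uses a number polynomial in $\log|\Pi|$. Section~\ref{sec:upper} proves (a) and Section~\ref{sec:lower} proves (b).

\subsection{Two Facts about Hellinger Distance}

Both facts are variants of standard ones~\cite{bm,jayram}. We also use $\hel^2\le\KL$, and the following consequence of the triangle inequality: for $W$ with values in $[0,1]$,
\begin{equation}\label{eq:tri}
\sqrt{\E_{P'}W}\le\sqrt{\E_PW}+\hel(P,P').
\end{equation}

\begin{lemma}\label{lem:change}
If $\E_{P'}e^{V}\le1$ and $K\ge2$, then $\E_P\min(V,K)\le3K\,\hel^2(P,P')$.
\end{lemma}

\begin{proof}
It suffices to show $pv-p'(e^v-1)\le3K(\sqrt p-\sqrt{p'})^2$ for all $p,p'\ge0$ and $v\le K$, and to sum this with $v=\min(V,K)$.

If $p\ge e^Kp'$, the left side is nondecreasing in $v$ and so is at most $pK$. The right side is at least $3K(1-e^{-1})^2p\ge pK$.

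Otherwise put $y=\sqrt{p/p'}$. Maximizing over $v$ bounds the left side by $p'(2y^2\log y-y^2+1)$. For $y\le1$, the inequality $\log y\le y-1$ bounds the bracket by $(2y+1)(y-1)^2\le3(y-1)^2$. For $y\ge1$, write $y^2=(y-1)^2+(2y-1)$ in the first term. The same inequality then gives the bound $(2\log y+3)(y-1)^2\le(K+3)(y-1)^2$.
\end{proof}

For two policies let $D_{\pi,\pi'}(\tau)=\sum_t\hel^2(\pi(\cdot|s_t),\pi'(\cdot|s_t))$.

\begin{lemma}\label{lem:chain}
$\hel^2(P,P_{\pi'})\lesssim\hel^2(P,P_\pi)+\E_P\min(D_{\pi,\pi'},1)$.
\end{lemma}

\begin{proof}
Write $D=D_{\pi,\pi'}$, $W=\min(D,1)$ and $w=\E_{P_\pi}W$. Let $\pi''$ follow $\pi'$ at step $t$ if the first $t$ terms of $D$ sum to at most $1$, and follow $\pi$ otherwise. Let
$A(\tau)=\prod_t\sum_u\sqrt{\pi(u|s_t)\pi''(u|s_t)}$.
Then $A\ge1-W/2$, and $\sqrt{P_\pi P_{\pi''}}/A$ is a probability distribution. Hence $e=\hel(P_\pi,P_{\pi''})$ satisfies
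\[
e^2=2\sum_\tau\sqrt{P_\pi P_{\pi''}}\,(1/A-1)\le2\sum_\tau\sqrt{P_\pi P_{\pi''}}\,W\le2\sqrt w\,(\sqrt w+e),
\]
by Cauchy--Schwarz and~\eqref{eq:tri}. So $e\le3\sqrt w$. The laws $P_{\pi'}$ and $P_{\pi''}$ agree on $\{D\le1\}$, which gives $\hel^2(P_{\pi'},P_{\pi''})\le2P_{\pi''}(D>1)\le2(\sqrt w+e)^2$. Thus $\hel^2(P_\pi,P_{\pi'})\lesssim w$. Now apply~\eqref{eq:tri} to $w$ and use the triangle inequality.
\end{proof}

\section{Adversarial training reduces compounding error}\label{sec:upper}

Maximum likelihood fails because a rare trajectory can contribute $H$ times as much to the loss as a typical one. We construct a discriminator whose score grows with the generator's error on typical trajectories, and which no trajectory can make very negative. Throughout this section,
\[
b=4B,\qquad j=\max(1,\lfloor k/2\rfloor),\qquad\rho=\frac{b\sqrt H}{j},\qquad
R=\begin{cases}bH&k=1,\\ \rho&k\ge2,\end{cases}\qquad\sigma=16R .
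\]
Note that $b\le\rho$ and $b\le R\le\rho^2$. Also $R\lesssim BC_k$ and $\rho^2\lesssim B^2\Cp_k$.

\subsection{A discriminator of order $k$}

Let $q$ be the current generator, a policy with full support. At each history, its \emph{clipped} version is
\[
r(u|s)=\min\big\{e^{2B}a,\ \max\{a,q(u|s)\}\big\}.
\]
Here $a>0$ is chosen so that $r(\cdot|s)$ sums to one. Such an $a$ exists by continuity and is found by solving a piecewise linear equation. The policy $r$ is $B$-bounded.

As in~\cite{fcal}, the discriminator is built from the log ratio between a learned model $\pi\in\Pi$ and the generator's density. We center this ratio at each step:
\[
g(s,u)=\log\frac{\pi(u|s)}{r(u|s)},\qquad\xi(s,u)=g(s,u)-\E_{u'\sim q(\cdot|s)}\,g(s,u').
\]
At each history $g$ has oscillation at most $b$, and its range of values straddles zero. So $|g|\le b$ and $|\xi|\le b$. The discrepancy that we want to control is
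\[
J(s)=\sum_u\big(\pi(u|s)-r(u|s)\big)g(s,u),\qquad\cJ_\pi(\tau)=\sum_tJ(s_t).
\]
Since $J$ is the symmetrized KL divergence, $D_{\pi,r}\le\cJ_\pi$.

Next we define weights that discount a trajectory once it has accumulated a large discrepancy. Let $F$ be the Fej\'er polynomial of degree $j-1$, given by $F(\sin^2y)=\sin^2(jy)/(j\sin y)^2$.

\begin{lemma}\label{lem:weights}
For $z_1,\dots,z_H\in[-b,b]$, let
\[
Q_t=\sum_{i\le t}z_i^2,\qquad\omega_t=F\Big(\frac{Q_{t-1}}{b^2H}\Big),\qquad\widetilde Q(z)=\sum_t\omega_t^2z_t^2 .
\]
Then $0\le\omega_t\le1$, and $\omega_t\ge2/5$ whenever $Q_{t-1}\le\rho^2$. Moreover
\[
\tfrac4{25}\min(Q_H,\rho^2)\le\widetilde Q(z)\le\min(Q_H,4\rho^2).
\]
\end{lemma}

\begin{proof}
The formula for $F$ gives $0\le\omega_t\le\min(1,\rho^2/Q_{t-1})$. If $y\in[0,\pi/2]$ and $\sin y\le1/j$, then $jy\le\pi/2$, so $F(\sin^2y)\ge4/\pi^2\ge2/5$. The lower bound on $\widetilde Q$ follows by summing until $Q_t$ first exceeds $\rho^2$.

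For the upper bound, the steps with $Q_{t-1}\le\rho^2$ contribute at most $\rho^2+b^2\le2\rho^2$. At every other step $Q_t\le2Q_{t-1}$, so $\omega_t^2z_t^2\le2\rho^4(1/Q_{t-1}-1/Q_t)$. These terms sum to at most $2\rho^2$.
\end{proof}

Take these weights with $z_t=\xi(s_t,u_t)$, and let $S_t=\sum_{i\le t}\omega_iz_i$. The discriminator's reward at step $t$ and its score are
\[
c_t(u)=\begin{cases}\xi(s_t,u)&k=1,\\(1+S_{t-1}/\sigma)\,\omega_t\,\xi(s_t,u)&k\ge2,\end{cases}
\qquad\qquad\psi_{\pi,q}(\tau)=\sum_tc_t(u_t).
\]
Each monomial of $\omega_tz_t$ involves $\pi$ at no more than $j$ steps. So $\psi_{\pi,q}(\tau)$ has order at most $k$ as a function of $\pi$. The function $c_t$ is determined by $s_t$, has mean zero under $q(\cdot|s_t)$, and is bounded by $\Lambda=2bH$.

\subsection{Training against the discriminator}

Theorem~\ref{thm:main}(a) follows from three facts, which we prove in turn.
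\begin{enumerate}
\item Alternating updates produce a generator against which no discriminator has a large mean score on the data.
\item Such a generator is close, step by step, to every $\pi\in\Pi$ that is close to the data.
\item One more oracle call converts it into a member of $\Pi$.
\end{enumerate}

\subsubsection{Alternating updates converge}\label{sec:boost}

Fix a tolerance $\gamma>0$ and start from the uniform policy $q$. In each round, draw fresh demonstrations and call the oracle to maximize the empirical mean of $\psi_{\pi,q}$ over $\pi$. If the maximum is at most $2\gamma$, stop. Otherwise update the generator with the maximizer's reward:
\[
q_{\mathrm{new}}(u|s_t)\propto q(u|s_t)\exp(\alpha c_t(u)),\qquad\alpha=\gamma/(H\Lambda^2).
\]

Since $|\psi_{\pi,q}|\le H\Lambda$, Hoeffding's inequality and a union bound show that polynomial batch sizes make all empirical means accurate to within $\gamma$, with the required probability. Assume that they are. Each update then uses a discriminator with $\E_P\psi_{\pi,q}\ge\gamma$.

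By Hoeffding's lemma, the logarithm of each normalizing constant in the update is at most $\alpha^2\Lambda^2/2$. So the update lowers $\E_P\sum_t-\log q(u_t|s_t)$ by at least
\[
\alpha\gamma-H\alpha^2\Lambda^2/2=\gamma^2/(2H\Lambda^2).
\]
This potential is nonnegative and starts at $H\log|\cU|$. The procedure therefore stops after polynomially many rounds, and at that point
\begin{equation}\label{eq:fooled}
\E_P\psi_{\pi,q}\le3\gamma\qquad\text{for all }\pi\in\Pi .
\end{equation}
The final $q$ can be evaluated at any history in polynomial time, by evaluating the successive generators on all prefixes of that history.

\subsubsection{A generator that fools the discriminator is accurate}

We first compare the drift of $\xi$ with its second moment at a single step.

\begin{lemma}\label{lem:step}
At any history, $m=\E_{u\sim\pi}\xi$ satisfies $J\le m\le b$ and $\E_{u\sim\pi}\xi^2\le3bm$.
\end{lemma}

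\begin{proof}
We have $m=J+\sum_u(r(u)-q(u))g(u)$. Suppose $r(u)>q(u)$ and $r(u')<q(u')$. Then $r(u')=e^{2B}r(u)$, and since $\pi$ is $B$-bounded, $g(u)\ge g(u')$. As $r-q$ sums to zero, it follows that $m\ge J$. Also $m\le b$ because $|\xi|\le b$.

The inequality $g^2\le(1+|g|)\,g\,(1-e^{-g})$ holds for all real $g$ and gives $\E_\pi g^2\le(1+b)J$. Hence $\E_\pi\xi^2=\mathrm{Var}_\pi(g)+m^2\le(1+2b)m\le3bm$.
\end{proof}

\begin{lemma}\label{lem:key}
For every generator $q$ and every $B$-bounded policy $\pi$,
\[
\E_P\min(\cJ_\pi,R)\le150\big(\E_P\psi_{\pi,q}+96R\,\hel^2(P,P_\pi)\big).
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_{\pi,q}$, $S=S_H$ and $\widetilde Q=\widetilde Q(z)$. We claim that on every trajectory
\begin{equation}\label{eq:psi}
\psi\ge-\sigma\qquad\text{and}\qquad\psi\ge S-\widetilde Q/(24b).
\end{equation}
For $k=1$ we have $\omega_t=1$ and $\psi=S\ge-bH$. For $k\ge2$ we have $\psi=S+(S^2-\widetilde Q)/(2\sigma)$. The claim then follows from $S+S^2/(2\sigma)\ge-\sigma/2$, from $\widetilde Q\le4\rho^2\le\sigma^2$, and from $\sigma\ge16b$.

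Now suppose that actions are drawn from $\pi$. Let $m_t$ be the drift at $s_t$ and let $X_t=\omega_tz_t-\omega_t^2z_t^2/(12b)$. Then $|X_t|\le\frac{13}{12}\omega_t|z_t|$, and Lemma~\ref{lem:step} gives
\[
\E[X_t|s_t]\ge\tfrac34\omega_tm_t,\qquad\E[X_t^2|s_t]\le4b\,\omega_tm_t .
\]
Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\E[e^{-X_t/(16b)}|s_t]\le e^{-\omega_tm_t/(32b)}$. Therefore
\[
Y=\tfrac12\sum_t\omega_tm_t-S+\frac{\widetilde Q}{12b}\qquad\text{satisfies}\qquad\E_{P_\pi}e^{Y/(16b)}\le1 .
\]
Lemma~\ref{lem:change} with $K=\sigma/(8b)\ge2$ transfers this to the data:
\begin{equation}\label{eq:Y}
\E_P\min(Y,2\sigma)\le6\sigma\,\hel^2(P,P_\pi).
\end{equation}

Let $G=\frac12\sum_t\omega_tm_t+\widetilde Q/(24b)$. On every trajectory,
\[
\min(G,\sigma)\le\psi+\min(Y,2\sigma).
\]
When $Y\le2\sigma$ this follows from the second part of~\eqref{eq:psi}, and otherwise from the first.

It remains to bound $G$ from below. If $k=1$ or $Q_H\le\rho^2$, all weights are at least $2/5$, and $G\ge\cJ_\pi/5$. Otherwise Lemma~\ref{lem:weights} gives $G\ge\rho^2/(150b)\ge R/150$. So $\min(\cJ_\pi,R)\le150\min(G,\sigma)$ in all cases. Take expectations and apply~\eqref{eq:Y}.
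\end{proof}

Let $\pi^*\in\Pi$ attain $\opt$. By~\eqref{eq:fooled} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:close}
\E_P\min(\cJ_{\pi^*},R)\lesssim R\cdot\opt+\gamma .
\end{equation}
Since $D_{\pi^*,r}\le\cJ_{\pi^*}$ and $R\ge1$, Lemma~\ref{lem:chain} gives $\hel^2(P,P_r)\lesssim R\cdot\opt+\gamma$. Returning $r$, with $\gamma$ a small multiple of $\varepsilon$, proves the first claim of Theorem~\ref{thm:main}(a).

\subsubsection{The generator can be moved into the class}

Fix $r$, and let $\ell_\tau(\pi)=\widetilde Q\big(\sqrt{J(s_1)},\dots,\sqrt{J(s_H)}\big)$, where $J$ compares $\pi$ with $r$. This objective has order at most $2j-1\le k$. By Lemma~\ref{lem:weights},
\[
\tfrac4{25}\min(\cJ_\pi,1)\le\ell_\tau(\pi)\le\min(\cJ_\pi,4\rho^2)\le\frac{4\rho^2}R\min(\cJ_\p,R).
\]
Let $\hat\pi$ minimize its empirical mean on a fresh batch, large enough that all means are accurate to within $\gamma$. Then~\eqref{eq:close} gives $\E_P\min(\cJ_{\hat\pi},1)\lesssim\rho^2(\opt+\gamma)$. Since $D_{\pi^*,\hat\pi}\le2\cJ_{\pi^*}+2\cJ_{\hat\pi}$, Lemma~\ref{lem:chain} gives $\hel^2(P,P_{\hat\pi})\lesssim\rho^2(\opt+\gamma)$. Taking $\gamma$ to be a small multiple of $\varepsilon/\rho^2$ completes the proof of Theorem~\ref{thm:main}(a).

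\section{No learner of order $k$ does better}\label{sec:lower}

\subsection{A class with one hidden good policy}

A context $x$ is drawn uniformly from a large finite set $\cX$. The state at time $t$ is $(x,t)$, and $\cU=\{-1,1\}$. Let $\Sigma=\{-1,0,1\}^H$. A table $f:\cX\to\Sigma$ defines the $1$-bounded policy
\[
\pi_f(u|s_t)=\tfrac12\big(1+\tfrac12uf_t(x)\big).
\]
The class consists of $N$ random \emph{decoys} $f_1,\dots,f_N$ and one good table $f^*$, which loses all ties.

Call two signed measures on $\Sigma$ \emph{$k$-equivalent}, written $\equiv_k$, if they have the same marginal on every set of at most $k$ coordinates. Let $\bar\nu$ be the measure obtained from $\nu$ by multiplying the coordinates by independent uniform signs. Write $e_t$ for the coordinate vectors, $\delta_v$ for the point mass at $v$, and $\Unif$ for the uniform law on $\Sigma$.

The proof of Theorem~\ref{thm:main}(b) has three parts.
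\begin{enumerate}
\item If the entries of $f^*$ have laws that are $k$-equivalent to those of the decoys, even an exact oracle is unlikely ever to return $f^*$.
\item A fraction $O(1/C_k)$ of unusual demonstrations makes this true conditionally on the data.
\item Against proper learners, a fraction $O(1/\Cp_k)$ suffices.
\end{enumerate}

\subsection{The oracle does not reveal the good policy}

Equivalence makes the mean of every objective the same for $f^*$ as for a decoy. This is not yet enough, because objectives can have arbitrary weights and the oracle responds to extreme values. We need to compare tails.

\begin{lemma}\label{lem:tails}
Let $\kappa,n\ge1$ be integers. Let $X_1,X_2,\dots$ be finitely many random variables that are independent and centered under each of two laws $\Pr_0$ and $\Pr_1$. Suppose that $X_i$ takes values in a finite set, each element of which has $\Pr_0$-probability at least $p_0$. Let $a_i$ be the largest absolute value in that set, and suppose $\E_0X_i^2\ge a_i^2/\kappa$. Put $M=256\kappa^3n$. There is a threshold $\vartheta$, not depending on $\Pr_1$, such that
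\[
\Pr\nolimits_1\Big[\sum_iX_i>\vartheta\Big]\le e^{-n},\qquad
\Pr\nolimits_0\Big[\sum_iX_i\ge\vartheta\Big]\ge\Big(\frac{p_0}{64\kappa^2}\Big)^M .
\]
\end{lemma}

\begin{proof}
Discard variables that are identically zero, and order the rest so that $a_1\ge a_2\ge\cdots$. Let $b_i$ be the largest value of $X_i$. From $\E_0(b_i-X_i)(X_i+a_i)\ge0$ we get $b_i\ge a_i/\kappa$. If there are at most $M$ variables, take $\vartheta=\sum_ib_i$. Otherwise put $a=a_M$, $w=\sum_{i>M}a_i^2$ and
\[
\vartheta=\sum_{i\le M}b_i-\frac{Ma}{2\kappa}+\sqrt{2nw}.
\]

\emph{The upper tail under $\Pr_1$.} For $i\le M$ we have $b_i-X_i\ge(a/a_i)(b_i-X_i)\ge a/\kappa-(a/a_i)X_i$. Hence
\[
\sum_iX_i\le\sum_{i\le M}b_i-\frac{Ma}\kappa+\Big(\sum_{i\le M}\frac a{a_i}X_i+\sum_{i>M}X_i\Big).
\]
By Hoeffding's inequality, with probability at least $1-e^{-n}$ the bracket is at most $a\sqrt{2nM}+\sqrt{2nw}$. Since $a\sqrt{2nM}\le Ma/(2\kappa)$, the first claim follows.

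\emph{The upper tail under $\Pr_0$.} Let $Z=\sum_{i\in I}X_i$ for a nonempty set $I$, and let $v=\E_0Z^2$. Then $\E_0Z^4\le3(\sum_{i\in I}a_i^2)^2\le3\kappa^2v^2$. H\"older's inequality gives $\E_0\max(Z,0)=\frac12\E_0|Z|\ge\sqrt v/(4\kappa)$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\Pr\nolimits_0\big[Z\ge\sqrt v/(8\kappa)\big]\ge1/(64\kappa^2).
\end{equation}

With probability at least $p_0^M$, the first $M$ variables all take their largest values. If $\sqrt{2nw}\le Ma/(2\kappa)$, it is then enough that the other variables have a nonnegative sum, and~\eqref{eq:pz} applies.

Otherwise $w\ge2Ma^2$. We can then divide the other variables greedily into $M$ groups, each with $\sum a_i^2\ge w/(2M)$. Apply~\eqref{eq:pz} to each group. With probability at least $(64\kappa^2)^{-M}$, their total is at least $M\sqrt{w/(2M\kappa)}/(8\kappa)=\sqrt{2nw}$.
\end{proof}

The \emph{decoy run} is the run of the learner, with the same demonstrations and random coins, in which the oracle minimizes over the decoys alone.

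\begin{lemma}\label{lem:hide}
Let $\nu_0\ge\Unif/(2H)$ be a probability distribution on $\Sigma$. Let the decoys have independent $\nu_0$ entries, independently of $f^*$ and the demonstrations. Suppose that, given the demonstrations, the entries $f^*(x)$ are independent and each has a law $k$-equivalent to $\nu_0$. There is an $N=N(H,k,T)$ with $\log N\le(3H)^{O(k)}\log T$ such that the real run equals the decoy run with probability at least $0.98$.
\end{lemma}

\begin{proof}
Fix the demonstrations and the learner's coins. Every objective of order $k$ can be written as
\[
\cL(\pi_f)=\text{constant}-\sum_xX_x(f(x)),
\]
where each $X_x$ is a sum of functions of at most $k$ coordinates and has mean zero under $\nu_0$. By equivalence it also has mean zero under the law of $f^*(x)$.

Identify $\Sigma$ with $\mathbb Z_3^H$. Then $X_x$ is a combination of at most $(3H)^k$ characters. Cauchy--Schwarz and Parseval's identity give
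\[
\|X_x\|_\infty^2\le(3H)^k\,\E_{\Unif}X_x^2\le2H(3H)^k\,\E_{\nu_0}X_x^2 .
\]
Apply Lemma~\ref{lem:tails} with $\kappa=2H(3H)^k$, $p_0=3^{-H}/(2H)$ and $n=\lceil\log(100T)\rceil$. Each fixed objective gets a threshold for $\sum_xX_x$. The table $f^*$ exceeds it with probability at most $1/(100T)$, and a decoy reaches it with probability at least $\zeta=(p_0/(64\kappa^2))^M$. Take $N=\lceil(100T/\zeta)^2\rceil$, which has the stated size.

The objectives of the decoy run are independent of $f^*$. So with probability at least $0.99$, the table $f^*$ exceeds none of their thresholds.

These objectives do depend on the decoys, but only through those already returned. Fix any sequence of fewer than $T$ decoy indices, and give those decoys to the learner as answers. Its next objective, if there is one, is independent of all the other decoys. A union bound over such sequences shows that, except with probability $TN^T(1-\zeta)^{N-T}\le0.01$, some decoy reaches the threshold of every objective in the decoy run.

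When both events occur, $f^*$ is never strictly better than the best decoy. The two runs then agree, by induction on the calls.
\end{proof}

\subsection{Rare demonstrations cancel all statistics of order $k$}

Suppose that $f^*(x)$ is a random signed coordinate vector and that the actions $u=(u_1,\dots,u_H)$ follow $\pi_{f^*}$. The entrywise product $f^*(x)\odot u$ then has the law
\[
\iota=\frac1H\sum_t\Big(\frac34\delta_{e_t}+\frac14\delta_{-e_t}\Big),\qquad\text{so that}\qquad
\iota-\bar\iota=\frac1{4H}\sum_t(\delta_{e_t}-\delta_{-e_t}).
\]
The difference $\iota-\bar\iota$ is the evidence that a demonstration carries about $f^*$. We cancel it with very little mass.

\begin{lemma}\label{lem:cancel}
There is a nonnegative measure $\beta$ on $\Sigma$, of mass at most $2/C_k$, such that $\iota+\beta\equiv_k\bar\iota+\bar\beta$.
\end{lemma}

\begin{proof}
For $k=1$, take $\beta=\delta_{(-1,\dots,-1)}/(2H)$. Each one-coordinate marginal of $\beta-\bar\beta$ is $-(\delta_1-\delta_{-1})/(4H)$, as required.

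For $k\ge2$ and $y\in[-1,1]$, define a complex measure on $\{-1,0,1\}$ by
\[
\mu_y(0)=1-y^2,\qquad\mu_y(\pm1)=\tfrac12\big(y^2\pm\mathrm iy/\sqrt H\big).
\]
It has total mass one. Its $H$-fold product has four properties.
\begin{itemize}
\item Its marginals on at most $k$ coordinates are polynomials in $y$ of degree at most $2k$.
\item Its derivative at $y=0$ is $2\mathrm i\sqrt H\,(\iota-\bar\iota)$.
\item Its sign symmetrization is real.
\item Its absolute value $|\mu_y|^{\otimes H}$ is sign-symmetric and has mass at most $\sqrt e$. Indeed, the mass of $|\mu_y|$ is $1-y^2+\sqrt{y^4+y^2/H}\le1+1/(2H)$.
\end{itemize}

Bernstein's inequality~\cite{be} states that $|p'(0)|\le2k\max_{[-1,1]}|p|$ for real polynomials $p$ of degree at most $2k$. By the Hahn--Banach and Riesz theorems, there is a real signed measure $\lambda$ on $[-1,1]$, of total variation at most $2k$, with $p'(0)=\int p\,d\lambda$ for all such $p$. Put
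\[
\beta_1=\frac1{2\sqrt H}\int\mathrm{Im}\,\mu_y^{\otimes H}\,d\lambda(y),\qquad
\beta_0=\frac1{2\sqrt H}\int|\mu_y|^{\otimes H}\,d|\lambda|(y).
\]
The first two properties give $\beta_1\equiv_k\iota-\bar\iota$. The last two give $\bar\beta_1=0$ and $\bar\beta_0=\beta_0$, and clearly $|\beta_1|\le\beta_0$. So $\beta=\beta_0-\beta_1$ is nonnegative and has mass at most $\sqrt e\,k/\sqrt H\le2/C_k$. Finally $\beta-\bar\beta=-\beta_1\equiv_k-(\iota-\bar\iota)$.
\end{proof}

We can now prove the first claim of Theorem~\ref{thm:main}(b). Let $\eta=1/C_k$, so that $1/H\le\eta\le1/1000$. Define
\[
\nu_1=(\iota+\beta+\eta\,\Unif)/Z,\qquad\nu_0=\bar\nu_1,
\]
where $Z\in[1,1+3\eta]$ normalizes. Then $\nu_1\equiv_k\nu_0$ and $\nu_0\ge\Unif/(2H)$. Draw all entries of $f^*$ and of the decoys independently from $\nu_0$. In context $x$, the expert draws its action sequence from
\[
P(u|x)=2^{-H}\,\frac{\nu_1(f^*(x)\odot u)}{\nu_0(f^*(x))}.
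\]
This is a probability distribution because $\nu_0=\bar\nu_1$. Below, ``with high probability'' means with probability tending to one as $|\cX|$ grows, with $H$, $k$, $T$ and $N$ fixed.

\paragraph{The good policy fits the data.}
In a fixed context, the pair $(f^*(x),u)$ takes the value $(v,u)$ with probability $2^{-H}\nu_1(v\odot u)$. If the actions followed $\pi_{f^*}$, this probability would be $\nu_0(v)2^{-H}\prod_t(1+u_tv_t/2)$. Both are at least $2^{-H}\iota(v\odot u)/Z$, which has total mass $1/Z$. So the two joint laws are within total variation distance $3\eta$. They have the same first marginal, and hence $\E_{f^*}\hel^2(P,P_{\pi_{f^*}})\le6\eta$. This squared distance is an average of independent bounded terms, one for each context. Thus $\hel^2(P,P_{\pi_{f^*}})\le7\eta$ with high probability.

\paragraph{The good policy stays hidden.}
With high probability the demonstrations have distinct contexts. Conditionally on such demonstrations, the entries of $f^*$ are independent. An unseen context has an entry with law $\nu_0$. A context seen with actions $u$ has the entry $v\odot u$ with $v\sim\nu_1$. This law is $k$-equivalent to $\nu_0$, since $\nu_0$ is sign-symmetric. So Lemma~\ref{lem:hide} applies.

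\paragraph{The decoy run fails.}
Given the demonstrations, the output $\hat\pi$ of the decoy run is independent of $f^*$. In an unseen context, $f^*(x)$ is symmetric under negation and is nonzero with probability at least $1/2$. For $v\ne0$, the action laws for the entries $v$ and $-v$ are at squared Hellinger distance at least $2-\sqrt3$, as one coordinate shows. The average squared distance from any fixed law to these two laws is at least a quarter of that.

The expected squared distance in each unseen context is therefore at least $(2-\sqrt3)/8>1/30$. By independence across contexts, $\hel(P_{\pi_{f^*}},P_{\hat\pi})\ge1/6$ with high probability. Consequently
\[
\hel^2(P,P_{\hat\pi})\ge\big(1/6-\sqrt{7\eta}\big)^2\ge1/200 .
\]

For large $\cX$, all these events occur together with probability at least $0.9$. Averaging yields a fixed class and a fixed expert with the stated properties.

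\subsection{Proper learners pay the square}

Let $\eta=k^2/H\le1/1000$, and let the expert play uniformly at random. For $y\in[0,1]$, let $\mu_y$ now be the Bernoulli law on $\{0,1\}$ with mean $y$. The marginals of $\mu_y^{\otimes H}$ on at most $k$ coordinates are polynomials of degree at most $k$. Its derivative at $0$ is $H(\iota'-\delta_0)$, where $\iota'=\frac1H\sum_t\delta_{e_t}$.

Markov's inequality~\cite{be} states that $|p'(0)|\le2k^2\max_{[0,1]}|p|$ for real polynomials of degree at most $k$. As in Lemma~\ref{lem:cancel}, we obtain a signed measure that is $k$-equivalent to $\iota'-\delta_0$ and has total variation at most $2\eta$. Its total mass is zero, so its positive and negative parts $\beta_+$ and $\beta_-$ have equal masses, at most $\eta$ each. Define
\[
\nu_0=(\iota'+\beta_-+\eta\,\Unif)/Z,\qquad\nu_1=(\delta_0+\beta_++\eta\,\Unif)/Z,
\]
with the common normalizer $Z\in[1,1+2\eta]$. These laws are $k$-equivalent, and $\nu_0\ge\Unif/(2H)$.

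Draw the entries of the decoys from $\nu_0$ and those of $f^*$ from $\nu_1$, all independently. The demonstrations are independent of the tables, so Lemma~\ref{lem:hide} applies. The following three events have high probability.
\begin{itemize}
\item The table $f^*$ is nonzero on at most a fraction $3\eta$ of the contexts. Then $\opt\le6\eta$.
\item Every decoy is nonzero on at least a third of the contexts. Coins with means $1/2$ and $3/4$ are at squared Hellinger distance more than $0.06$, so every decoy then has error at least $0.02$.
\item The output of the decoy run differs from $\pi_{f^*}$. This holds because that output is independent of $f^*$, and $\nu_1$ is not a point mass.
\end{itemize}
When these events occur and the two runs agree, a proper learner returns a decoy. Averaging as before completes the proof of Theorem~\ref{thm:main}.

\subsection{Discussion}

In these instances the actions do not affect the states. Given the context, the MaxEnt model with per-step cost $-\log\pi_f$ is then exactly the policy $\pi_f$. Its likelihood, which is the objective that~\cite{fcal} connect to GAN training, has order one. So does the entropy-regularized return of $\pi_f$ under any reward $c(x_t,u_t)$. The $\Omega(H)$ bound therefore holds even for a learner that can solve MaxEnt IRL and forward policy optimization over the class exactly, as many as $T$ times.

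\section{Polynomial-time training of log-linear policies}\label{sec:linear}

We now remove the oracle for the policies $\pi_\theta(u|s)\propto\exp\langle\theta,\phi(s,u)\rangle$. Here $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^d$ with an efficient Euclidean projection. We assume $\|\theta\|_2\le L$, $\|\phi(s,u)\|_2\le L$ and $|\langle\theta,\phi(s,u)\rangle|\le B$.

\begin{theorem}\label{thm:linear}
This class has a proper learner with amplification $O(B\sqrt H)$. Its running time and number of demonstrations are polynomial in $d$, $H$, $|\cU|$, $L$, $B$, $1/\varepsilon$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Use the pairwise discriminator, so that $j=1$, $\omega_t=1$ and $R=b\sqrt H$. With these values the proof of Lemma~\ref{lem:key} is valid for every $H\ge1$.

\emph{Training the discriminator.} Let $\bar\theta=(\theta,1)$. Let $\chi(s,u)$ be the vector $(\phi(s,u),-\log r(u|s))$ minus its mean under $q(\cdot|s)$. Centering cancels the partition function of $\pi_\theta$, so $\xi=\langle\bar\theta,\chi\rangle$. Thus
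\[
c_t(u)=\big\langle\bar\theta\bar\theta^\top,\Phi_t(u)\big\rangle,\qquad
\Phi_t(u)=\Big(e_{d+1}+\frac1\sigma\sum_{i<t}\chi(s_i,u_i)\Big)\chi(s_t,u)^\top .
\]
Enlarge the set of discriminators by replacing $\bar\theta\bar\theta^\top$ with any matrix of Frobenius norm at most $L^2+1$. The best response is then a rescaling of the empirical mean of $\sum_t\Phi_t(u_t)$.

The enlarged rewards are still determined by the history, centered under $q$, and polynomially bounded. Uniform accuracy of the empirical scores follows from estimating $(d+1)^2$ bounded means. Section~\ref{sec:boost} used only these properties, so it applies with a larger, still polynomial, $\Lambda$. We obtain~\eqref{eq:fooled}, and hence~\eqref{eq:close}, in polynomial time.

\emph{Returning to the class.} We fit $\pi_\theta$ to $r$, while letting each trajectory pay to adjust its own logits:
\[
\ell_\tau(\theta)=\min_{z_1,\dots,z_H\in\mathbb R^{\cU}}\ \sum_t\KL\Big(r(\cdot|s_t)\,\Big\|\,\mathrm{softmax}\big(\langle\theta,\phi(s_t,\cdot)\rangle-z_t\big)\Big)+\Big(\sum_t\|z_t\|_\infty^2\Big)^{1/2}.
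\]
The choices $z_t=0$ and $z_t=g(s_t,\cdot)$ show that
\begin{equation}\label{eq:up}
\ell_\tau(\theta)\le\min\big(\cJ_{\pi_\theta}(\tau),\,b\sqrt H\big).
\end{equation}
By Hoeffding's lemma, shifting logits by $z_t$ moves a distribution by at most $\|z_t\|_\infty^2/2$ in KL divergence. The triangle inequality for $\hel$ then gives $D_{\pi_\theta,r}\le2\ell_\tau(\theta)+\ell_\tau(\theta)^2$, and so
\begin{equation}\label{eq:down}
\min(D_{\pi_\theta,r},1)\le3\ell_\tau(\theta).
\end{equation}

The loss lies in $[0,b\sqrt H]$. It is $L\sqrt H$-Lipschitz in $\theta$, since a change in $\theta$ can be absorbed into the $z_t$. A net argument shows that polynomially many fresh demonstrations make its empirical mean accurate to within $\gamma$, uniformly on $\Theta$.

Minimizing this mean is a jointly convex, Lipschitz problem in $\theta$ and the adjustments of all the trajectories. The adjustments may be confined to $[-b\sqrt H,b\sqrt H]$. Projected subgradient descent therefore finds a $\gamma$-approximate minimizer $\hat\theta$ in polynomial time.

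Combining~\eqref{eq:close}, \eqref{eq:up} and~\eqref{eq:down} gives $\E_P\min(D_{\pi_{\hat\theta},r},1)\lesssim R\cdot\opt+\gamma$. Since $D_{\pi^*,\pi_{\hat\theta}}\le2\cJ_{\pi^*}+2D_{\pi_{\hat\theta},r}$, Lemma~\ref{lem:chain} finishes the proof.
\end{proof}

The last loss couples all $H$ steps, and convexity is what makes it tractable. This is how Theorem~\ref{thm:linear} avoids the $H/k^2$ bound for proper black-box learners.

\section{Related Work}

Ross and Bagnell~\cite{rb} analyzed the compounding errors of behavioral cloning. Foster, Block and Misra~\cite{fbm} showed that the logarithmic loss avoids them when the class contains the expert. Without that assumption, the $\rho$-estimator of Baraud, Birg\'e and Sart~\cite{bbs} has constant amplification~\cite{rohatgi}, but it solves a minimax problem over tests of whole trajectories. Xu, Yuan and Zhan~\cite{xyz} study misspecification measured in joint KL divergence, where the approximation factor need not depend on the horizon.

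Rohatgi et al.~\cite{rohatgi} is the closest work on general classes. They prove an $\widetilde O(H)$ upper bound for next-token prediction, so the case $k=1$ of Theorem~\ref{thm:main}(a) is essentially theirs. They also prove an $\Omega(H)$ lower bound for minimizers of next-token objectives. Our bound for $k=1$ applies to a much larger family of learners, which may build each objective from whole trajectories and earlier models, and may output any policy. For log-linear models, they prove cryptographic hardness at the factor $e^{(\log H)^{1-\Omega(1)}}$. With two tokens they achieve $\lceil H/K\rceil$ in polynomial time for every constant $K$.

Jiang et al.~\cite{jiang} give a polynomial-time proper learner for binary log-linear models with amplification $O(\min\{d,\sqrt H\})$. They also show that $o(\sqrt H)$ is impossible for such learners, uniformly in $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem~\ref{thm:linear} attains that exponent for every action set. It does not recover their bound in terms of $d$.

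Several of our tools have precedents. The argument in Section~\ref{sec:boost} is the potential argument of multicalibration and outcome indistinguishability~\cite{hkrr,dkrry}. Alvarez-Melis, Garg and Kalai~\cite{agk} applied this type of argument to language models, to show that a good discriminator yields a gain in likelihood. Checking second moments in order to make first moments robust comes from robust mean estimation~\cite{dkklms,lrv}. The last loss in Section~\ref{sec:linear} is a trajectory-level version of Huber's loss~\cite{huber}. Birnbaum and Shalev-Shwartz~\cite{bss} traded polynomial degree against approximation ratio for halfspaces.

On the side of lower bounds, Hazan and Koren~\cite{hk} studied the limits of optimization oracles in online learning. The duality between $k$-equivalent distributions and polynomial approximation is developed in~\cite{bivw}, and our construction for proper learners is a dual form of the $\sqrt H$ degree bound for OR~\cite{ns}. Evaluating product measures at complex parameters is familiar from trace reconstruction~\cite{np,dos}.

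\section{Discussion}

We have determined how much adversarial training can improve on maximum likelihood when the model class is a black box. Per-step objectives gain nothing in the worst case, pairwise objectives gain a square root, and objectives of order $\sqrt H$ remove compounding error. For $k\ge2$, requiring the output to lie in the class squares the amplification. These results support the suggestion of~\cite{fcal} that adversarial training can help even when the likelihood is tractable, and they identify what the discriminator must be able to express.

The results have limits. Theorem~\ref{thm:main}(b) is an oracle lower bound for learning from offline demonstrations, in which each call trains one member of the class. It does not restrict algorithms that exploit the structure of a particular class. In particular, it remains open whether a polynomial-time improper learner can improve on $\sqrt H$ by a polynomial factor for log-linear policies. We have also made no attempt to optimize the constants or the number of demonstrations. Whether the pairwise discriminator helps at practical sequence lengths is a question for experiments.

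\end{document}
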